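# Covariance Adaptation without Storing the Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods overcome bad conditioning by learning a covariance matrix, and cutting-plane methods keep an object of the same size. For nonsmooth convex functions, the known methods with query complexity polynomial in $d$ and $\log(1/\epsilon)$ use essentially quadratic memory. We show that almost linear memory suffices for polyhedral functions, however many pieces they have. For every fixed $\alpha>0$, we minimize such a function from its values alone, in polynomial time and with $O(d^{1+\alpha}B)$ bits. Here $B$ is the precision of the slopes and of the answer. The covariance matrix is recomputed from antithetic samples whenever an entry is needed. The main tool is a randomly tilted sample-average objective whose minimizer places many samples on well-conditioned kinks at once. As consequences, submodular function minimization and linear programming with a membership oracle are possible in polynomial time and almost linear space.

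## 1 Introduction

A zeroth-order method sees its objective only through function values. With isotropic samples it needs just a few vectors of memory, but its cost is polynomial in $1/\epsilon$ or in the condition number (Nesterov and Spokoiny, 2017). Evolution strategies avoid this cost by learning a covariance matrix (Hansen and Ostermeier, 2001). For MiNES, Ye (2023) designs a reparameterized objective whose minimizer holds the inverse Hessian, and reads the curvature off antithetic pairs of samples. The price is a $d\times d$ matrix, which cutting-plane methods also keep.

Is this price necessary? Woodworth and Srebro (2019) asked how queries and memory trade off in nonsmooth convex optimization. The best published upper bound that we know at high accuracy uses $O((d^2/p)\log(1/\epsilon))$ bits and $(O((d/p)\log(1/\epsilon)))^p$ queries (Blanchard, Zhang and Jaillet, 2023b). Saving any power of $d$ in memory therefore costs $\exp(d^{\Omega(1)})$ queries.

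MiNES suggests another route. If antithetic samples reveal the curvature, we can store where the samples were taken and ask for their values again. For a polyhedral function, however, the curvature sits on kinks, and each kink supplies only one direction. Storing $d$ sample locations is no cheaper than storing the matrix. Our contributions remove this obstacle.

1. We introduce a tilted sample-average objective on an $m$-dimensional subspace. Its minimizer is one vector, yet it places $m$ members of a succinct population on kinks. The normals of these kinks are polynomially well conditioned (Theorem 1).
2. We turn this into an algorithm, `ReCA` (recomputed covariance adaptation). It minimizes polyhedral convex functions in polynomial time with $O(d^{1+\alpha}B)$ bits (Theorem 5). The class contains every convex function that has exact $B$-bit subgradients. It also contains the hard instances of Marsden et al. (2022).
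3. We deduce polynomial-time, almost-linear-space algorithms for submodular minimization and for linear programs with exponentially many constraints (Corollary 6). We know of no earlier polynomial-time algorithm for either problem whose space has exponent below two in $d$.

The algorithm is randomized, and the degree of its running time is large. We do not settle the question for arbitrary Lipschitz convex functions.

**More Related Literature.** Polynomial query lower bounds under memory constraints were proved by Marsden et al. (2022), Blanchard, Zhang and Jaillet (2023a), Chen and Peng (2023), and Menart, Nikolov and Shamir (2026). Superpolynomial bounds are known for feasibility problems (Blanchard, 2024; Yu and Blanchard, 2026). Blanchard's separation oracle changes its answers over time. Our result shows that such bounds cannot extend to minimizing a fixed polyhedral function of comparable precision.

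Liu, Nguyen and Yang (2025) solve linear systems in linear space. They also solve explicitly listed linear programs in space nearly linear in the number of constraints. In our setting, the constraints may be exponentially many and cannot be looked up by index. Optimization from values or membership with unrestricted memory is treated by Grötschel, Lovász and Schrijver (1988) and by Lee, Sidford and Vempala (2018).

**Organization.** Section 2 fixes the model. Section 3 studies the tilted objective, Section 4 describes `ReCA`, and Section 5 analyzes it. Section 6 concludes. Proofs are in the appendices.

## 2 Background and Preliminaries

### 2.1 Covariance Adaptation

An evolution strategy samples points $\mu+Sz$, where $z$ is isotropic and $\Sigma=SS^\top$ is the covariance. For a quadratic, $\Sigma$ should be proportional to the inverse Hessian. For a nonsmooth function, it should match the shape of a sublevel set.

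Let $\mathcal B$ be the Euclidean unit ball. We call $(\mu,S)$ a **$\kappa$-rounding** of a convex body $K$ if
$$\mu+S\mathcal B\subseteq K\subseteq\mu+\kappa S\mathcal B .$$
If $0$ is interior to $K$, the **gauge** of $K$ is $x\mapsto\inf\{\lambda>0:x\in\lambda K\}$.

### 2.2 Notions

**Gap.** A function $F$ is polyhedral if it is the maximum of finitely many affine functions. It has *gap* $\tau$ if every subdifferential $\partial F(x)$ that is a nondegenerate line segment has length at least $\tau$. In other words, the gradient jumps by at least $\tau$ across each kink.

Slopes in $\tau\mathbb Z^d$ give gap $\tau$, whatever the intercepts. A sum of functions with gap $\tau$ has gap $\tau$, because subdifferentials add.

**$B$-polyhedral.** We use this term for a $2^B$-Lipschitz polyhedral function with gap $2^{-B}$ and $|F(0)|\le2^B$. A *$B$-bit number* is a multiple of $2^{-B}$ of magnitude at most $2^B$.

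**Oracle and memory.** Given a rational point $x$ and a precision $p$, the oracle returns $F(x)$ within $2^{-p}$. The same question always receives the same answer. Memory counts all working bits, including any random bits that are reused. A matrix is *implicit* if a deterministic subroutine returns any requested entry.

**Parameters.** Fix $\alpha\in(0,1]$. Constants in $O(\cdot)$ may depend on $\alpha$ only. We assume that $d$ is large in terms of $\alpha$, since otherwise a matrix fits in memory. Let $\Lambda$ be the power of two in $[1000d,2000d)$, and set
$$k=\lceil d^{\alpha/2}\rceil,\qquad s=\lceil 9\log_k\Lambda\rceil,\qquad N=k^s .$$
Thus $9\le s=O(1)$ and $\Lambda^9\le N\le\Lambda^{10}$. We always take $B\ge\log_2d$.

## 3 Tilted Objective Function

Let $\nu,m\le\Lambda$. Let $G:\mathbb R^\nu\to\mathbb R$ be polyhedral and $2$-Lipschitz, with gap $\tau\le1$ and $G(0)=0$. Let $U\in\mathbb R^{\nu\times m}$ satisfy
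$$\|U\|\le\Lambda,\qquad G(Uy)\ge\|y\|/\Lambda\quad\text{for all }y .$$

Draw the following independently:

- vectors $v_{a,i}$ uniform on $[-1,1]^\nu$, for $a\in[s]$ and $i\in[k]$;
- a tilt $q$ uniform on $[-\varrho,\varrho]^m$, where $\varrho=1/(2\Lambda^2)$.

The $sk$ vectors generate a population of size $N$:
$$z_j=v_{1,j_1}+\dots+v_{s,j_s},\qquad j\in[k]^s .$$
The tilted objective is
$$J(y)=\frac1N\sum_{j}G(Uy+z_j)-\langle q,y\rangle .\tag{3.1}$$
For a minimizer $y^*$, write $x_j=Uy^*+z_j$. Let $W_j$ be the linear span of the differences of subgradients of $G$ at $x_j$.

**Intuition Behind $J$.** The minimizer is a vertex of a subdivision of $\mathbb R^m$, so $m$ kink equations hold there. A large population spreads these equations over different samples.

Now move one generator $v_{a,i}$. The minimizer must move so that every equation stays true. Its derivative therefore defines a projection that keeps the normals with $j_a=i$ and kills the others. An area argument bounds these projections. A product of $s$ of them isolates any one normal, which gives the conditioning.

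**Theorem 1.** *Fix $\eta>0$. With probability at least $0.9$, all of the following hold.*

*(a) The minimizer $y^*$ is unique. Exactly $m$ of the spaces $W_j$ are lines, and the others are zero.*

*(b) For all choices of $\xi_j\in W_j$,*
$$\max_j\|\xi_j\|\le\Lambda^{6s}\Big\|U^\top\sum_j\xi_j\Big\| .$$

*(c) For all $y$, $\ J(y)-J(y^*)\ge\tau\Lambda^{-8s}\|y-y^*\|$.*

*(d) If $\|x-x_j\|\le\eta$, then every $g\in\partial G(x)$ is within $\Lambda^{15s}\sqrt\eta/\tau$ of $\partial G(x_j)+W_j$.*

The bound in (b) depends neither on $\tau$ nor on the number of pieces. The gap enters only (c) and (d), which determine how many digits we store.

## 4 Recomputed Covariance Adaptation

### 4.1 Algorithm Description

The algorithm calls itself on subspaces, so we describe it for a slightly more general problem.

**Instances.** An instance consists of a $B$-polyhedral function $F$ on $\mathbb R^D$, an implicit matrix $A\in\mathbb R^{D\times(n-1)}$ with $B$-bit entries, and an integer $1\le R\le2^B$. Here $D\le2d$ and $2\le n\le d+1$. A point $u$ is feasible if $\|Au\|_\infty\le R$. We require that:

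- the unit ball is feasible;
- $u\mapsto F(Au)$ is $\Lambda^2$-Lipschitz;
- every feasible $u$ with $F(Au)\le F(0)+3$ has $\|u\|\le\Lambda^4$.

The task is to find a feasible point whose value is within $2^{-B}$ of the minimum $\ell^*$.

**Bodies and Gauges.** Put $\bar A=\operatorname{diag}(A,1)$ and
$$P_\ell=\{(x,t):\|x\|_\infty\le R,\ F(x)\le t\le\ell\},\qquad K_\ell=\{z\in\mathbb R^n:\bar Az\in P_\ell\}.$$
Given a $4n$-rounding $(\mu,S)$ of $K_\ell$, let $\gamma$ be the gauge of $P_\ell-\bar A\mu$, and let $T=\bar AS$. Then
$$\|x\|/(4n)\le\gamma(Tx)\le\|x\| .\tag{4.1}$$

Lemma 2 shows that $\gamma$ is $B_1$-polyhedral for some $B_1=O(B)$. Set $\rho=2^{-B_1}$ and $L=[\,T\ \ \rho I\,]$. Since $\|L^\top g\|\ge\rho\|g\|$, the function $G=\gamma\circ L$ has gap $\rho^2$. It is $2$-Lipschitz by (4.1).

**One Block.** Let $U\in\mathbb R^{n\times m}$ be implicit, with $O(B)$-bit entries and $\|y\|\le\|Uy\|\le\Lambda\|y\|$. After padding $U$ with zero rows, the assumptions of Section 3 hold for $G$.

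Take $\eta=2^{-CB}$ for a sufficiently large constant $C$, and put $\eta_1=\rho\eta/\Lambda$. Let $\widehat\nabla$ denote the vector of forward differences with step $\eta_2=\eta_1\eta$.

1. Draw $v$ and $q$ as in Section 3, and draw $w$ uniformly from $[-1,1]^{D+1}$. Put $V_{a,i}=Lv_{a,i}$ and $Z_j=\sum_aV_{a,j_a}$.
2. Put $A'=TU$ and $q'=A'(A'^\top A')^{-1}q$. Recursively minimize
$$F'(X)=\frac1N\sum_j\gamma(X+Z_j)-\langle q',X\rangle$$
over $X=A'y$, using a box of radius $2^{O(B)}$ that contains $A'(\Lambda^4\mathcal B)$. Call the resulting point $Y$.
3. Form the antithetic differences
$$\xi_j=\widehat\nabla\gamma(Y+Z_j+\eta_1w)-\widehat\nabla\gamma(Y+Z_j-\eta_1w).\tag{4.2}$$
4. Select the $m$ indices with the longest $\xi_j$. For each, choose an integer $e_j$ such that $h_j=2^{e_j}T^\top\xi_j$ has norm in $[1/2,1]$. If this is impossible, the trial fails.

The vectors $V_{a,i},q',w$, the values of $\gamma$, and the recursive call use a precision $B'=O(B)$, chosen sufficiently large after $\eta$.

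The *block* consists of $Y$, the $V_{a,i}$, $w$, and the selected pairs $(j,e_j)$. It occupies $O(kdB)$ bits. We write $H$ for the $n\times m$ matrix with columns $h_j$. Neither $H$ nor the $\xi_j$ are stored.

**The Covariance.** A list of blocks defines
$$\Sigma^{-1}=\sum_{\text{blocks}}\ \sum_{j\text{ selected}}4^{e_j}\,\bar A^\top\xi_j\xi_j^\top\bar A .\tag{4.3}$$
Its entries can be recomputed from the blocks, $\mu$, $\ell$, and the subroutines for $F$ and $A$. **This computation does not use $S$.** We may therefore discard everything that was used to produce $S$.

**Choosing the Subspaces.** Put $\theta_t=\Lambda^{-14st}$ and $\delta=\theta_s/2$. For the current list of blocks, let
$$M=\delta I+S^\top\Sigma^{-1}S=\delta I+\sum h_jh_j^\top .$$
The procedure `Encode` starts with an empty list and $m_0=n$. For $t=0,1,\dots$, while $m_t>0$, it sets $m=\lceil m_t/k\rceil$ and repeats these steps.

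1. Find the $n\times m$ matrix $U$ given by Lemma 9 for $M$.
2. If $\operatorname{tr}(U^\top MU)\ge\Lambda^3\theta_{t+1}$, set $m_{t+1}=m-1$ and end stage $t$.
3. Otherwise, generate blocks for $U$ until one satisfies
$$\det(M+HH^\top)\ge(\Lambda^2/\theta_t)^m\det M,\tag{4.4}$$
and append it to the list.

**Algorithmic Summary of `ReCA`.** Below, $\mu_n$ is the last coordinate of $\mu$.

> **Algorithm 1 (`ReCA`).** Choose $\ell=\ell_0\in[F(0)+2,F(0)+3]$. Start with the $d^{O(1)}$-rounding $((0,\ell_0-1),\,I/(2\Lambda^2))$ of $K_{\ell_0}$. Repeat:
>
> 1. Improve the current rounding to a $4n$-rounding $(\mu,S)$ of $K_\ell$, by Lemma 8.
> 2. If $\ell-\mu_n\le2^{-B}/(5n)$, return the first $n-1$ coordinates of $\mu$.
> 3. If $n<k$, store $S_0=S/3$ explicitly. Otherwise run `Encode`, and let $S_0$ be the implicit matrix $(\sqrt\delta/4)\,C_0^{-\top}$, where $\Sigma^{-1}=C_0C_0^\top$ is the Cholesky factorization.
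> 4. Keep only $\mu$ and the data defining $S_0$. Replace $\ell$ by an $O(B)$-bit number in the middle third of $[\mu_n,\ell]$. Continue with the rounding $(\mu,S_0)$.

Entries of $\mu$, $S$ and $S_0$ are rounded to $O(B)$ bits by a fixed rule. The data defining $S_0$ include the value of $\ell$ at which the blocks were built.

### 4.2 Relation to Existing Work

MiNES accumulates curvature estimates in a stored matrix. `ReCA` keeps the generators of the samples and evaluates (4.3) on demand. Its outer loop follows the random-walk method of Bertsimas and Vempala (2004).

The proof of Theorem 1(a) uses the volume scaling behind mixed subdivisions (Huber and Sturmfels, 1995). Part (b) uses a planar area estimate for monotone maps, in the spirit of Alberti and Ambrosio (1999). Finite differences at a random point are taken from Lee, Sidford and Vempala (2018). What is new is the use of a product population to obtain well-conditioned kinks, and the resulting short description of a covariance.

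## 5 Convergence Analysis

In the three lemmas, $(\mu,S)$ is a $4n$-rounding of $K_\ell$, and $\ell^*+2^{-B}/(15n)\le\ell\le\ell_0$. The first shows that passing to the gauge preserves our class of functions.

**Lemma 2.** *The singular values of $S$ lie in $[2^{-O(B)},2^{O(B)}]$, and $\gamma$ is $O(B)$-polyhedral. At points of norm $2^{O(B)}$, $\gamma$ can be evaluated to precision $p$ from $O(p+B)$ values of $F$ of precision $p+O(B)$.*

The second shows that one block covers a whole subspace.

**Lemma 3.** *The recursive call in a block is a valid instance. If it succeeds with probability at least $0.9$, then with probability at least $1/2$,*
$$H^\top UU^\top H\succeq\Lambda^{-13s}I .$$

The third shows that few blocks cover every direction.

**Lemma 4.** *Under the same hypothesis, each trial in `Encode` passes (4.4) with probability at least $1/2$. The procedure ends with $O(k)$ blocks, and then*
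$$\delta I\preceq S^\top\Sigma^{-1}S\preceq\Lambda^2I .$$

Encoding thus loses a polynomial factor in the rounding. Step 1 of Algorithm 1 removes that loss before it can accumulate.

**Theorem 5.** *Fix $\alpha\in(0,1]$. Let $f:\mathbb R^d\to\mathbb R$ be a $1$-Lipschitz polyhedral convex function with gap $\tau\le1$ and $|f(0)|\le1$. For $\epsilon\in(0,1)$, put $B=\lceil\log_2(2d/(\epsilon\tau))\rceil$. With probability at least $0.9$, `ReCA` returns $x\in[-1,1]^d$ such that*
$$f(x)\le\min_{[-1,1]^d}f+\epsilon .$$
*It uses $O(d^{1+\alpha}B)$ bits of memory and $(dB)^{O(1)}$ time. Its only access to $f$ is through values of precision $O(B)$.*

**Corollary 6.** *For every fixed $\alpha>0$, the following problems have randomized polynomial-time algorithms with the stated memory.*

*(a) Minimize a function as in Theorem 5 over the Euclidean unit ball, with $O(d^{1+\alpha}B)$ bits.*

*(b) Find an exact minimizer of a submodular function $2^{[d]}\to\mathbb Z\cap[-W,W]$, given an evaluation oracle, with $O(d^{1+\alpha}\log(2dW))$ bits.*

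*(c) Given a rational $c$ with $\|c\|\le1$, minimize $\langle c,x\rangle$ to accuracy $\epsilon$ over a polytope $P$ given by a membership oracle, with $O(d^{1+\alpha}\log(2dW/(r\epsilon)))$ bits. Here $r\mathcal B\subseteq P\subseteq[-1,1]^d$, and the facets have integer normals with entries at most $W$ in magnitude. Their number and their right-hand sides are arbitrary.*

**Remark.** One vector at the working precision takes $\Theta(dB)$ bits. Theorem 5 therefore uses the space of $O(d^\alpha)$ iterates.

**Remark.** The hard instances of Marsden et al. (2022) are maxima of affine functions whose slopes are scaled sign vectors. Their gap is inverse polynomial. By Corollary 6(a), they cannot give a superpolynomial query lower bound at memory $d^{1+\alpha}\log(d/\epsilon)$, however small $\epsilon$ is.

## 6 Conclusion

For polyhedral objectives, a useful covariance matrix can be recomputed from $O(d^\alpha)$ vectors and the function itself. This gives polynomial-time minimization in almost linear space.

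Two questions remain. The first is whether the factor $d^\alpha$ can be replaced by a polylogarithm while keeping polynomial time. The second concerns general Lipschitz convex functions. Each is close to a polyhedral function with a suitable gap, but our algorithm needs an oracle for that approximation.

## Appendix A. Some Useful Lemmas

The first lemma is standard. Liu, Nguyen and Yang (2025) give much faster methods.

**Lemma 7.** *The minors of an implicit $n\times n$ matrix with $p$-bit entries can be computed exactly in polynomial time and $O(n(p+\log n))$ space. If the matrix is positive definite, the same bounds hold for computing, to precision $O(p)$, any entry of its inverse, its Cholesky factor, or the inverse of that factor.*

*Proof.* Scale the entries to integers, and work modulo a prime larger than $n$ with $O(\log(np))$ bits. Repeated matrix-vector products give the traces of the first $n$ powers, using $O(n)$ residues of memory. Newton's identities give the determinant.

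The integer determinant has $O(n(p+\log n))$ bits, so we recover it by Chinese remaindering, one prime at a time. The other quantities are ratios of minors and square roots of minors. ∎

The next lemma uses three published results.

- **Sampling** (Applegate and Kannan, 1991). Let $V$ be convex and $\lambda$-Lipschitz on a cube of side $\Delta$ in $\mathbb R^n$. Consider the lazy Metropolis walk with stationary law proportional to $e^{-V}$, on a grid of mesh $h\le1/(n\lambda)$. It is within total variation $\varepsilon$ of that law after $\operatorname{poly}(n,\Delta/h,\log(1/\varepsilon))$ steps.
- **Rounding** (Kannan, Lovász and Simonovits, 1995). If the uniform law on $K\subset\mathbb R^n$ has mean $\bar\mu$ and covariance $C$, then $(\bar\mu,C^{1/2})$ is an $(n+1)$-rounding of $K$.
- **Short seeds** (Nisan, 1992). For $b\ge\log t$, a seed of $O(b\log t)$ bits generates $t$ bits that fool every read-once branching program of width $2^b$, with error $2^{-b}$. Each bit is computable in polynomial time and $O(b\log t)$ space.

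**Lemma 8.** *Suppose we have a $\kappa$-rounding of $K\subset\mathbb R^n$, $n\ge2$, and can evaluate the gauge about its center. With probability $1-\varepsilon$, a random seed of $O(n\log^2(n\kappa/\varepsilon))$ bits then describes an implicit $4n$-rounding. An entry costs $\operatorname{poly}(n,\kappa,1/\varepsilon)$ random-walk steps for each matrix entry read by Lemma 7.*

*Proof.* Change coordinates so that $\mathcal B\subseteq K\subseteq\kappa\mathcal B$, and let $\gamma_K$ be the gauge. By the rounding result, $C\succeq(n+1)^{-2}I$. Suppose the first and second moments are estimated within a sufficiently small $1/\operatorname{poly}(n,\kappa)$. Then the estimated mean and half the Cholesky factor of the estimated covariance form a $4n$-rounding, with room for rounding errors.

Run the walk on $[-2\kappa,2\kappa]^n$ with $V=\lambda(\gamma_K-1)_+$. The density proportional to $e^{-V}$ is uniform on $K$ and has mass $O(n/\lambda)$ outside it. Take $\lambda$ and $1/h$ polynomially large, and compute acceptance probabilities to inverse polynomial accuracy. By Chebyshev's inequality, polynomially many independent runs estimate each moment as required, except with probability $\varepsilon/(4n^2)$.

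Whether one moment is estimated accurately is decided by a read-once program with $O(n\log(n\kappa/\varepsilon))$ bits of state. The fixed gauge oracle is part of its transition rule. Nisan's generator and a union bound therefore give all the estimates from one seed. Any estimate can be recomputed by replaying the walks. ∎

The last lemma is the usual maximum-volume selection (Gu and Eisenstat, 1996).

**Lemma 9.** *Let $M$ be an implicit $n\times n$ matrix with $O(B)$-bit entries and eigenvalues in $[2^{-O(B)},2^{O(B)}]$. Let $\lambda_m$ be its $m$-th smallest eigenvalue. In polynomial time and $O(nB)$ space, we can find an implicit $n\times m$ matrix $U$ with $O(B)$-bit entries such that*
$$\|y\|\le\|Uy\|\le\Lambda\|y\|,\qquad\operatorname{tr}(U^\top MU)\le\Lambda^3\lambda_m .$$

*Proof.* Let $E=M^{-1}$ be the Gram matrix of vectors $a_1,\dots,a_n$. Start with any set $I$ of $m$ indices. Swap one index whenever this doubles $\det E_{II}$. There are $O(nB)$ swaps.

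At the end, let $r_i$ be the distance from $a_i$ to the span of the other vectors indexed by $I$. Every $a_j$ is within $\sqrt2\,r_i$ of that $(m-1)$-dimensional span. Hence $1/\lambda_m\le2nr_i^2$.

The matrix $U=E_{:,I}E_{II}^{-1}$ contains an identity block. Its entries are coefficients of the projections of the $a_j$, so they are at most $\sqrt2$ in magnitude. Moreover,
$$\operatorname{tr}(U^\top MU)=\operatorname{tr}E_{II}^{-1}=\sum_{i\in I}r_i^{-2}\le2nm\lambda_m .$$
Rounding $U$ to $O(B)$ bits preserves the identity block and at most doubles this bound. ∎

## Appendix B. Proof of Theorem 1

We have $\|z_j\|\le s\sqrt\nu$ and $\|q\|\le1/(2\Lambda)$. Therefore
$$J(y)\ge\frac{\|y\|}{2\Lambda}-2s\sqrt\nu,\qquad J(0)\le2s\sqrt\nu .\tag{B.1}$$
Minimizers exist and have norm at most $\Lambda^3$. Put $\Phi(v,q)=\min_yJ(y)$. This function is defined for all $v$, convex in $v$, concave in $q$, and $2$-Lipschitz in each scalar coordinate of $v$.

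**Step 1: regular parameters.** Call $(v,q)$ *regular* if, throughout a neighborhood, the minimizer is unique and the sets of pieces active at the points $x_j$ are constant.

Almost every pair is regular. Indeed, the minimizer is unique wherever $\Phi$ is differentiable in $q$. The possible active sets divide the uniqueness region into finitely many semialgebraic sets, whose boundaries have measure zero.

Near a regular pair, the set $\frac1N\sum_jU^\top\partial G(x_j)$ is fixed and contains an open set of tilts. Thus
$$\sum_jU^\top W_j=\mathbb R^m .$$
The equations saying that the active pieces agree have the form $\langle\xi,Uy^*+z_j\rangle=\text{const}$, with $\xi\in W_j$. They determine $y^*$ as an affine function of $v$ that does not depend on $q$.

Set $P_{a,i}=-U\,\partial y^*/\partial v_{a,i}$. Differentiating the equations gives
$$P_{a,i}^\top\xi=\mathbf 1\{j_a=i\}\,\xi\qquad(\xi\in W_j).$$
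Consequently, for any $\xi_l\in W_l$,
$$\xi_j=P_{s,j_s}^\top\cdots P_{1,j_1}^\top\sum_l\xi_l .\tag{B.2}$$
The right side depends only on $U^\top\sum_l\xi_l$. Hence $U^\top$ is injective on each $W_j$, the spaces $U^\top W_j$ form a direct sum, and $\sum_j\dim W_j=m$.

**Step 2: conditioning.** Fix all parameters except one scalar coordinate $t$ of $v$ and one coordinate $q_b$. At regular points, consider the planar map
$$\Theta(t,q_b)=(\partial_t\Phi,\,-\partial_{q_b}\Phi)=(\partial_t\Phi,\,y^*_b).$$
Locally, $\Phi$ is affine in each of these variables separately. So the Jacobian determinant of $\Theta$ is $(\partial_ty_b^*)^2$.

The map $\Theta$ is injective on the set where this determinant is nonzero. To see this, suppose two such points have the same image $(c_1,c_2)$. Both are saddle points of $\Phi-c_1t+c_2q_b$. Saddle points of a convex-concave function form a convex set. Thus $\Theta$ is constant on a short segment starting at the first point, which is a contradiction.

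The image of $\Theta$ lies in $[-2,2]\times[-\Lambda^3,\Lambda^3]$, and its domain has area $2\Lambda^{-2}$. Changing variables and applying Fubini's theorem gives
$$\mathbb E(\partial_ty_b^*)^2\le4\Lambda^5 .$$
There are at most $\Lambda^4$ pairs $(t,b)$. By Markov's inequality, $\|\partial y^*/\partial v\|_F\le\Lambda^5$ except with probability $4/\Lambda$. On this event, (B.2) proves (b). From now on, write $\Gamma=\Lambda^{6s}$.

**Step 3: one kink per sample.** Fix $v$ such that almost every $q$ is regular. A regular $q$ lies in a *cell*
$$\frac1N\sum_jU^\top\partial G(x_j).$$
By Step 1, each point of this cell has a unique representation
$$q=\frac1N\sum_jU^\top g_j,\qquad g_j\in\partial G(x_j),\tag{B.3}$$
and each $g_j$ is affine in $q$ on the cell.

Fix $j$ and put $\beta=1/(4\Lambda^4)$. Consider the map
$$q\longmapsto q+(\beta-1/N)\,U^\top g_j .$$
On a cell, its determinant is $(N\beta)^{\dim W_j}$. The image of the cell is the subdifferential at $y^*$ of the sum in which sample $j$ has weight $\beta$ instead of $1/N$. Subdifferentials of a convex function at distinct points have disjoint interiors, so these images overlap in measure zero.

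The map moves each coordinate by at most $2\Lambda\beta=\varrho/\Lambda$. Comparing volumes gives
$$\mathbb E_q\,(N\beta)^{\dim W_j}\le(1+1/\Lambda)^m\le e .$$
The probability that some $W_j$ has dimension at least two is therefore at most
$$\frac{eN}{(N\beta)^2}\le\frac{44}{\Lambda}.$$
This proves (a).

**Step 4: sharpness.** A cell satisfying (a) is a parallelepiped of diameter at most $4\Lambda m/N\le\varrho/\Lambda$. The cells of this kind that meet the tilt cube have total volume at most $e$ times its volume.

Call a point of such a cell *extreme* if some $g_j$ lies in the first or last $\Lambda^{-2}$ fraction of its nondegenerate segment. Extreme points occupy a fraction at most $2m\Lambda^{-2}$ of the cell. So, except with probability $6/\Lambda$,
$$g_j+\xi\in\partial G(x_j)\quad\text{whenever }\xi\in W_j,\ \|\xi\|\le\tau\Lambda^{-2}.\tag{B.4}$$
By (b) and (B.4), $\partial J(y^*)$ contains the ball about zero of radius $\tau/(\Lambda^2N\Gamma)$. This radius is at least $\tau\Lambda^{-8s}$, which proves (c).

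**Step 5: nearby subgradients.** A convex $\lambda$-Lipschitz function $\phi$ on $\mathbb R$ satisfies
$$\int\big[\phi(t+h)+\phi(t-h)-2\phi(t)\big]\,dt\le2\lambda h^2 .\tag{B.5}$$
Apply this with $h=\sqrt\eta$ to each of the at most $\Lambda^3$ coordinates of $v$. Except with probability $2/\Lambda$, all these second differences of $\Phi$ are at most $\Lambda^4\eta$.

Recall that an $\eta$-subgradient satisfies the subgradient inequality up to an additive error $\eta$. On the event just described, an $\eta$-subgradient and an exact subgradient of $\Phi(\cdot,q)$ at $v$ differ by at most $2\Lambda^4\sqrt\eta$ in each coordinate. They therefore differ by at most $\Lambda^5\sqrt\eta$ in each block $v_{a,i}$.

Let $g\in\partial G(x)$ with $\|x-x_j\|\le\eta$. Then $g$ is a $4\eta$-subgradient at $x_j$. Put $\xi=g-g_j$, and write
$$U^\top\xi=U^\top\sum_l\xi_l,\qquad\xi_l\in W_l .$$
By (b), $\|\xi_l\|\le4\Lambda\Gamma$. With $\vartheta=\tau/(8\Lambda^3\Gamma)$, define
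$$g_l'=g_l-\vartheta\xi_l\quad(l\ne j),\qquad g_j'=g_j+\vartheta(\xi-\xi_j).$$

For $l\ne j$, (B.4) shows that $g_l'$ is an exact subgradient at $x_l$. The vector $g_j'$ is the midpoint of $g_j+2\vartheta\xi$ and $g_j-2\vartheta\xi_j$, so it is a $4\vartheta\eta$-subgradient at $x_j$.

The primed vectors still satisfy (B.3). Sum their subgradient inequalities and minimize over $y$. This shows that the vector with blocks
$$\frac1N\sum_{l:\,l_a=i}g_l'$$
is an $\eta$-subgradient of $\Phi(\cdot,q)$. The unprimed vectors give an exact subgradient in the same way.

Put $\omega=N\Lambda^5\sqrt\eta/\vartheta$. For $j'\ne j$, choose a class $\{l:l_a=i\}$ that contains $j'$ but not $j$. The $\xi_l$ in this class sum to a vector of norm at most $\omega$. By (b),
$$\|\xi_{j'}\|\le\Lambda\Gamma\omega .$$
Now take a class containing $j$. At most $m$ of the $\xi_l$ are nonzero, so
$$\|\xi-\xi_j\|\le\omega+m\Lambda\Gamma\omega\le\frac{16\Lambda^{10}N\Gamma^2\sqrt\eta}{\tau}\le\frac{\Lambda^{15s}\sqrt\eta}{\tau}.$$
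This proves (d). The failure probabilities sum to at most $56/\Lambda<0.1$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 2

The body $P_{\ell_0}$ has diameter $2^{O(B)}$. It contains a ball of radius $2^{-B-2}$ about $(0,\ell_0-1)$.

Shrink $P_{\ell_0}$ toward an optimal point of the section $\bar AK_{\ell_0}$, by the factor $(\ell-\ell^*)/(\ell_0-\ell^*)$. The image lies in $P_\ell$. So $P_\ell$ contains a ball of radius $2^{-O(B)}$ about a point $\bar Az$, with $z\in K_\ell$.

The rounding gives $\mu-(z-\mu)/(4n)\in K_\ell$. By convexity, $P_\ell$ also contains a ball of radius $2^{-O(B)}$ about $\bar A\mu$. Hence $\gamma$ is $2^{O(B)}$-Lipschitz. The body $K_\ell$ contains such a ball too and has diameter $d^{O(1)}$, which bounds the singular values of $S$.

An error $2^{-p'}$ in a value of $F$ can affect a membership test only where $|\gamma-1|\le2^{-p'+O(B)}$. Bisection therefore evaluates $\gamma$ as claimed.

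It remains to bound the gap. The slopes of $\gamma$ are $a/\beta$, where $a$ is the unit normal of a facet and $\beta\le2^{O(B)}$ is the distance of its hyperplane from $\bar A\mu$. A subdifferential that is a segment joins the slopes of two adjacent facets, and
$$\|a/\beta-a'/\beta'\|^2\ge\|a-a'\|^2/(\beta\beta').$$
There are three cases.

- *Both facets come from the graph of $F$.* Their slopes $g,g'$ are the endpoints of a segment subdifferential of $F$, so $\|g-g'\|\ge2^{-B}$. The normal $(g,-1)/\sqrt{1+\|g\|^2}$ has last coordinate at most $-2^{-B-1}$. Hence $\|a-a'\|\ge2^{-O(B)}$.
- *Exactly one comes from the graph.* The last coordinates of the normals differ by at least $2^{-B-1}$.
- *Neither does.* The normals are distinct signed coordinate vectors. ∎

### C.2 Proof of Lemma 3

In this proof, factors written $2^{O(B)}$ do not depend on $\eta$ or $B'$. They absorb powers $\Lambda^{O(s)}$.

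**The instance.** Before rounding, $F'(A'y)=J(y)$. By Lemma 2 and (4.1), the singular values of $A'$ lie in $[2^{-O(B)},2^{O(B)}]$. Thus $\|q'\|\le2^{O(B)}$, and all feasible $y$ have norm $2^{O(B)}$.

The function $F'$ has gap $2^{-B_1}/N$. The function $J$ is $(2\Lambda+1)$-Lipschitz, and (B.1) gives the required bound on its sublevel set. These bounds have enough slack to survive rounding. So the recursive call is a valid instance with parameter $B'$.

**The exact differences.** First use unrounded data and the exact minimizer, and assume the conclusions of Theorem 1. Put $X_j=Lx_j$. Let $E_j$ be the direction space of $\partial\gamma(X_j)$, so that $W_j=L^\top E_j$.

Choose $g_j^\pm\in\partial\gamma(X_j\pm\eta_1w)$. These points have preimages under $L$ within distance $\eta$ of $x_j$. By Theorem 1(d),
$$\operatorname{dist}(g_j^+-g_j^-,E_j)\le2^{O(B)}\sqrt\eta .$$

If $E_j\ne0$, let $\Delta_j$ be the difference of the endpoints of $\partial\gamma(X_j)$. Monotonicity of subgradients gives
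$$\langle g_j^+-g_j^-,w\rangle\ge|\langle\Delta_j,w\rangle| .$$
The vector $w$ is independent of $\Delta_j$. Condition on all its coordinates except the one where $\Delta_j$ is largest. A union bound then gives $|\langle\Delta_j,w\rangle|\ge\Lambda^{-3}\|\Delta_j\|$ for all $m$ such indices, except with probability $1/\Lambda$. For these indices,
$$\|g_j^+-g_j^-\|\ge2^{-B_1}\Lambda^{-4}.$$

A forward difference differs from the corresponding coordinate of any subgradient by at most the second difference divided by the step. By (B.5), the mean of this error over $w$ is at most $2^{B_1}\eta_2/\eta_1$. With probability $0.99$, all these errors are at most $2^{O(B)}\eta$.

**Rounding.** Suppose the recursive call succeeds. By Theorem 1(c), its output is within $2^{O(B)-B'}$ of the exact minimizer. Rounding and solver errors therefore change (4.2) by at most $2^{O(B)-B'}/\eta_2$. This is at most $\sqrt\eta$ when $B'$ is large enough.

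We conclude that each computed $\xi_j$ is within $2^{O(B)}\sqrt\eta$ of some $a_j\in E_j$. If $C$ is large enough, then $\|a_j\|\ge2^{-O(B)}$ whenever $E_j\ne0$, and the selected indices are exactly these.

**Conditioning.** Apply Theorem 1(b) to the single vector $L^\top a_j$. It gives
$$\|T^\top a_j\|\ge\Lambda^{-6s-1}\rho\|a_j\| .$$
Hence $2^{e_j}\le2^{O(B)}$, and $h_j$ is within $2^{O(B)}\sqrt\eta$ of $h_j^\circ=2^{e_j}T^\top a_j$.

Now apply (b) to the vectors $c_j2^{e_j}L^\top a_j$, for arbitrary scalars $c_j$:
$$\max_j|c_j|\,\|h_j^\circ\|\le\Lambda^{6s}\Big\|U^\top\sum_jc_jh_j^\circ\Big\| .$$
For large enough $C$, the square matrix $U^\top H$ thus has least singular value at least $\Lambda^{-6s}/(4\sqrt m)$. This implies the claim.

The total failure probability is at most $0.1+1/\Lambda+0.01+0.1<1/2$. ∎

### C.3 Proof of Lemma 4

Whenever a block is generated in stage $t$, we have $U^\top MU\preceq\Lambda^3\theta_{t+1}I$. Also $M^{-1}\succeq U(U^\top MU)^{-1}U^\top$. On the event of Lemma 3,
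$$H^\top M^{-1}H\succeq\frac{\Lambda^{-13s}}{\Lambda^3\theta_{t+1}}\,I\succeq\frac{\Lambda^2}{\theta_t}\,I .$$
This implies (4.4).

At the start of stage $t$, the matrix $M$ has at most $m_t$ eigenvalues below $\theta_t$. This is trivial for $t=0$. For later stages, it follows from the stopping test and Lemma 9.

During stage $t$, consider the nonnegative potential
$$\Psi=\ln\det\big(M+(\theta_t/n)I\big)-\ln\det M .$$
At the start of the stage,
$$\Psi\le m_t\ln(1+1/\delta)+1=O(m_t\ln\Lambda).$$

The columns of $H$ have norm at most one. So appending a block multiplies the first determinant by at most $(1+n/\theta_t)^m\le(\Lambda/\theta_t)^m$. By (4.4), $\Psi$ falls by at least $m\ln\Lambda$. The stage therefore appends $O(k)$ blocks, with $O(m_t)$ columns in total.

Since $m_{t+1}<m_t/k$, there are at most $s$ stages. At the end, $M\succeq\theta_sI=2\delta I$, which gives the lower bound. There are $O(n)$ columns in all, each of norm at most one, which gives the upper bound. ∎

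### C.4 Proof of Theorem 5

We show by induction on $n$ that every instance is solved with probability at least $0.9$. The theorem is the instance $F=f$, $A=I$, $R=1$.

A recursive call occurs only when $n\ge k$. It replaces $n$ by at most
$$\lceil n/k\rceil+1\le3n/k\le n/\sqrt k .$$
The recursion depth is thus at most $4/\alpha+1$. Each level increases $D$ by one and multiplies $B$ by a constant.

**Correctness.** The instance conditions make the initial pair a $d^{O(1)}$-rounding. If the next level is $\ell'$, then
$$\mu+\tfrac13(K_\ell-\mu)\subseteq K_{\ell'}\subseteq K_\ell .$$
By Lemma 4, $(\mu,S_0)$ is therefore a $d^{O(1)}$-rounding of $K_{\ell'}$. The exponent is the same in every iteration, because Step 1 always restores the ratio $4n$. By Lemma 2, one fixed precision $O(B)$ suffices for $\mu$, $S$ and $S_0$ in all iterations.

A $4n$-rounding satisfies
$$\ell-\ell^*\le(4n+1)(\ell-\mu_n).$$
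Hence the stopping test certifies accuracy $2^{-B}$. If the test fails, Step 4 multiplies $\ell-\ell^*$ by at most $1-1/(15n)$, and leaves it at least $2^{-B}/(15n)$. The lemmas therefore apply throughout, and there are $O(nB)$ iterations.

Choose $\varepsilon$ in Lemma 8 so that all its uses in this call succeed with probability at least $0.95$. By Lemma 4, each accepted block needs at most two trials in expectation. A failed recursive call does no harm, because (4.4) and the column norms are checked exactly.

By Markov's inequality, a polynomial cap on the number of trials loses at most another $0.05$. Any call that exceeds its time or space allowance is stopped and reports failure.

**Memory.** At each recursion level we hold:

- at most two lists of blocks, each of size $O(k^2dB)$;
- one seed of $O(n\log^2(dB))$ bits;
- the index set defining $U$;
- a constant number of vectors and of workspaces for Lemma 7.

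The total over all levels is $O(d^{1+\alpha}B)$.

**Time.** Within one level, the implicit objects form a chain of constant length. The old blocks define $S_0$. The seed and $S_0$ define $S$. The new blocks and $S$ define $M$, $U$ and $A'$. Each subroutine makes polynomially many calls to earlier ones and to those for $F$ and $A$.

The chain does not grow between iterations, because (4.3) does not use $S$. The recursion depth is constant as well, so the total time is $(dB)^{O(1)}$. ∎

### C.5 Proof of Corollary 6

In each case, we divide by a power of two to meet the normalization of Theorem 5.

**(a)** Let $\phi$ be the piecewise linear interpolant of $t^2$ on a dyadic grid in $[-1,1]$, extended linearly. Choose the mesh $h$ of order $\epsilon/d$. The penalty
$$\psi(x)=\Big(\sum_i\phi(x_i)-1\Big)_+$$
is polyhedral with slopes in $h\mathbb Z^d$. It is at most $dh^2/4$ on $\mathcal B$, and at least $\operatorname{dist}(x,\mathcal B)$ on the cube. Minimize $f+\psi$ over the cube, and project the result onto $\mathcal B$.

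**(b)** Normalize the value of the empty set to zero. The Lovász extension is then the support function of the base polytope, whose vertices have integer entries of magnitude $O(W)$ (Grötschel, Lovász and Schrijver, 1988). It is evaluated by sorting and $d+1$ oracle calls.

Minimize it over $[0,1]^d$ to accuracy $1/2$. Its value at the output is an average of the values of the output's level sets. By integrality, the best level set is an exact minimizer.

**(c)** Let $\gamma_P$ be the gauge of $P$, evaluated by bisection. Minimize
$$\langle c,x\rangle+\sqrt d\,(\gamma_P(x)-1)_+$$
over the cube. Distinct unit facet normals differ by at least $1/(dW^2)$. The facet hyperplanes are at distance between $r$ and $\sqrt d$ from the origin. So this function is $O(\log(2dW/r))$-polyhedral, by the inequality used in Lemma 2.

Replacing $x$ by $x/\max\{1,\gamma_P(x)\}$ makes it feasible and raises the linear objective by at most the penalty. An accurate upper estimate of $\gamma_P(x)$ suffices for this last step. ∎
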